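\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newcommand{\kb}{{\boldsymbol k}}
\newcommand{\ab}{{\boldsymbol a}}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\vb}{{\boldsymbol v}}
\newcommand{\wb}{{\boldsymbol w}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{Extremal Unique Words at Finite Length and Gilbert's Conjecture for Alphabets of Size at Most Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the choice of the unique word (UW) that separates the codewords of a uniquely decodable one-to-one code (UDOOC). Liu, Lu and Chen proved that, among binary UWs of a given length, $0\ldots0$ gives the largest and $0\ldots01$ the smallest asymptotic growth rate of the number of codewords. We strengthen their theorem to inequalities that hold at every finite length. For code alphabets of size $2$, $3$ or $4$ and every block length (UW included), no UW of length $L$ admits more codewords than the better of the two UWs $0\ldots01$ of lengths $L$ and $L+1$. In the binary case, no UW admits fewer codewords than the worse of the UWs $0\ldots0$ and $0\ldots01$ of its own length. The upper bound proves Gilbert's 1960 conjecture on prefix-synchronized codes for all block lengths over these three alphabets. Guibas and Odlyzko had proved it there for sufficiently large block lengths, and had disproved it for larger alphabets. For binary UDOOCs, we further show that a UW $0\ldots01$ minimizes the probability of exceeding any given block length, for every source. When $t$ letters of a nonconstant finite-alphabet i.i.d.\ source are grouped and $t$ is sufficiently large, such a UW also minimizes the average codeword length, and we determine the minimum per-letter length up to $O(1/t)$.
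\end{abstract}

\section{Introduction}

A one-to-one code can be made uniquely decodable by placing a fixed separator between its codewords and forbidding that separator everywhere else. Liu, Lu and Chen \cite{LLC} call the separator a \emph{unique word} (UW) and the result a \emph{uniquely decodable one-to-one code} (UDOOC). A short UW costs little to transmit but excludes many codewords. The number it excludes also depends on how it overlaps itself. The basic design question is therefore which UW to use.

\begin{defn}
Let $\F=\{0,\ldots,q-1\}$ and $\kb=k_1\ldots k_L\in\F^L$. For $n\ge1$, the \emph{codewords} of length $n$ are the words $\wb\in\F^n$ such that $\kb$ occurs in $\kb\wb\kb$ only as a prefix and as a suffix. Their number is $c_{\kb,n}$. As in \cite{LLC}, the null word is also a codeword, so $c_{\kb,0}=1$. We call $N=n+L$ the \emph{block length}.

An integer $j$ with $1\le j<L$ is a \emph{period} of $\kb$ if $k_{i+j}=k_i$ for $1\le i\le L-j$. The UW is \emph{bordered} if it has a period, and \emph{unbordered} otherwise. We write $\ab_L=0\ldots0$ and $\bb_L=0\ldots01$ for the two special UWs of length $L$.
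\end{defn}

For $q=2$, Theorem~2 of \cite{LLC} states that the growth rate $g_\kb$ of $c_{\kb,n}$ satisfies
\begin{equation}\label{eq:old}
g_{\bb_L}\le g_\kb\le g_{\ab_L},
\end{equation}
and Corollary~2 there gives $g_{\ab_L}=g_{\bb_{L+1}}$. The experiments in \cite{LLC} nevertheless favor $\bb_L$, the asymptotically worst choice. The next example shows that \eqref{eq:old} does not describe finite lengths.

\begin{ex}
Let $q=2$ and $N=15$. The UWs $000$, $001$ and $010$ admit $504$, $609$ and $616$ codewords, respectively. Thus the best UW of length three is neither of the two extremes in \eqref{eq:old}. The longer UW $0001$, however, admits $1104$ codewords at the same block length.
\end{ex}

Our main result shows that this last observation is general. For $q\in\{2,3,4\}$, every UW of length $L$ and every $n\ge1$, we prove
\[
c_{\kb,n}\le\max\{c_{\bb_L,n},\,c_{\bb_{L+1},n-1}\}.
\]
For $q=2$ we also prove $c_{\kb,n}\ge\min\{c_{\ab_L,n},c_{\bb_L,n}\}$. Taking $n$th roots and letting $n\to\infty$ recovers both halves of \eqref{eq:old}. For $q\le4$ we show in addition that $\bb_L$ is the best UW of its length for all $n\le 2q^L-4L$. In the binary case this range is sharp up to $O(L)$, and it accounts for the observations in \cite[Sec.~V]{LLC}.

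We then turn to compression with binary UDOOCs. For every source, some $\bb_L$ minimizes the probability that the block length exceeds a given threshold. For a nonconstant finite-alphabet i.i.d.\ source encoded in sufficiently long groups, some $\bb_L$ minimizes the average length. We also find the rate at which this minimum approaches the entropy, which sharpens the limit obtained from \cite[Prop.~9]{LLC}.

In the literature, the codewords of one block length, each preceded by the UW, are known as a \emph{prefix-synchronized code}. Gilbert \cite{Gil} introduced these codes. He conjectured that, for each block length, a largest binary one is obtained from a prefix $1\ldots10$, which is equivalent to some $\bb_L$. The closest earlier work is that of Guibas and Odlyzko \cite{GO78}. They proved the conjecture for $q=2,3,4$ when the block length is sufficiently large, and disproved it for $q\ge5$. To our knowledge, the statement for all block lengths had remained open. It follows from our upper bound, and their counterexamples show that this bound cannot extend to $q\ge5$. Encoders for Gilbert's prefix were given by Morita, van Wijngaarden and Vinck \cite{MWV}.

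Other counts attached to a word have also been compared. The numbers of words avoiding a pattern, and their growth rates, are ordered by the overlaps of the pattern \cite{GO81,CMRW}. Two sequences of first-occurrence counts cross at most once \cite{BB}. Those results do not give the inequalities above, in which the UW constrains both ends of a codeword.

The generating function below, and its approximation by a dominant term, are due to Guibas and Odlyzko \cite{GO78}. To reach every block length we add an induction that covers $N$ up to about $q^L/2$, and an integral formula that compares dominant terms. Convexity then reduces each remaining range of $N$ to its endpoints.

Section~\ref{sec:enum} develops the estimates. Section~\ref{sec:main} proves the finite-length inequalities, Section~\ref{sec:comp} applies them to compression, and Section~\ref{sec:concl} concludes. Numerical constants and five short overlap patterns are treated in the appendices.

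\section{Enumeration of UDOOC Codewords}\label{sec:enum}

Throughout, $q\in\{2,3,4\}$ and $\kb$ has length $L$. The subscripts $\ab$, $\bb$ and $+$ refer to $\ab_L$, $\bb_L$ and $\bb_{L+1}$.

\subsection{The Generating Function}

Put $r(j)=1$ if $j=0$ or $j$ is a period of $\kb$, and $r(j)=0$ otherwise. Let $P(z)=\sum_{j=1}^{L-1}r(j)z^j$. For $N\ge1$, let $u_\kb(N)$ count the words of length $N+L$ in which $\kb$ occurs as a prefix, as a suffix, and nowhere else. Then
\[
u_\kb(N)=c_{\kb,N-L}\quad(N>L),\qquad u_\kb(N)\le r(N)\quad(N<L).
\]
Let $U_\kb(z)=\sum_{N\ge1}u_\kb(N)z^N$. The number of words of length $N+L$ that begin and end with $\kb$ is $r(N)$ for $N<L$ and $q^{N-L}$ for $N\ge L$. Cutting such a word at the successive occurrences of $\kb$ gives
\begin{equation}\label{eq:gf}
\frac1{1-U_\kb(z)}=1+P(z)+\frac{z^L}{1-qz}=\frac{h(z)}{1-qz},
\end{equation}
where $h(z)=(1-qz)(1+P(z))+z^L$. In particular, the counts depend only on $q$, $L$ and $P$.

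The UW $\bb_L$ is unbordered. So $u_\bb(N)=0$ for $N<L$, while for $N\ge L$ the number $u_\bb(N)=c_{\bb,N-L}$ counts the words of length $N-L$ that avoid $\bb_L$. The union bound gives
\begin{equation}\label{eq:union}
u_\bb(N)\ge q^{N-L}\bigl(1-(N-2L+1)q^{-L}\bigr)\qquad(N\ge2L-1).
\end{equation}
For $q=2$, equation \eqref{eq:gf} yields $1-U_\ab=(1-z)(1-U_+)$, that is,
\begin{equation}\label{eq:const}
u_\ab(N)=u_+(N)-u_+(N-1)\qquad(N\ge2).
\end{equation}

\subsection{The Dominant Term}

Assume $L\ge2$ and $(q,L)\ne(2,2)$. The function $f(g)=g^{L-1}(q-g)$ has its maximum on $[0,q]$ at $q(L-1)/L$ and then decreases to $0$. The maximum exceeds $1$, as one sees at $g=3/2$ for $q=2$ and at $g=2$ otherwise. Let $\alpha_L$ be the largest root of $f(g)=1$. It increases with $L$, and
\begin{equation}\label{eq:geo}
\sum_{i=1}^{L-1}\alpha_L^{-i}=\frac{\alpha_L-q+1}{\alpha_L-1}\le\frac1{q-1},
\end{equation}
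with strict inequality for $q\ge3$. The function
\[
A(g)=\frac q{q-g}-L
\]
is positive and increasing on $[\alpha_L,q)$.

On this interval $(1+P(1/g))f(g)$ decreases from at least $1$ to $0$. Let $g_\kb$ be the point where it equals $1$, so that $h(1/g_\kb)=0$. At $g=\alpha_{L+1}$ its value is at most $\sum_{i=1}^Lg^{-i}\le1$ by \eqref{eq:geo}. Hence $\alpha_L\le g_\kb\le\alpha_{L+1}$. For real $N$, define
\[
\rho=1+P(1/g_\kb),\qquad \frac1{C_\kb}=\rho A(g_\kb)+\frac{P'(1/g_\kb)}{g_\kb},\qquad m_\kb(N)=C_\kb\, g_\kb^N .
\]
We also write
\[
M=M_L=q\alpha_L^{L-1}=\frac q{q-\alpha_L},\qquad D=M-L=A(\alpha_L).
\]
Thus $M\le q^L$ and $m_\bb(N)=\alpha_L^N/D$.

\begin{lemma}\label{lem:err}
Write $h(z)/(1-g_\kb z)=1-\sum_{j=1}^{L-1}w_jz^j$. Then
\begin{equation}\label{eq:w}
w_j=\frac{g_\kb^{\,j-L}}{\rho}\sum_{i=0}^{j-1}r(i)g_\kb^{-i}-r(j).
\end{equation}
Suppose that $g_\kb^{L-1}\ge L$, which is automatic if $q\ge3$ or $L\ge4$. Then the following hold for all integers $N\ge1$.
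\begin{enumerate}
\item[(i)] If $\kb=\bb_L$, then $m_\bb(N)-1\le u_\bb(N)\le m_\bb(N)$ and $u_\bb(N+1)\ge\alpha_Lu_\bb(N)$.
\item[(ii)] If $\kb$ has least period $d$, and $\theta\in[1,g_\kb]$ satisfies $\sum_j|w_j|\theta^{-j}\le1$, then $|u_\kb(N)-m_\kb(N)|\le\theta^{N-d}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $g=g_\kb$. Expanding $h(z)/(1-gz)$ and using $q-g=g^{1-L}/\rho$ gives \eqref{eq:w}. The hypothesis is automatic as stated because $\alpha_L>2$ for $q\ge3$, and $\alpha_L>1.8$ for $q=2$, $L\ge4$.

The middle expression in \eqref{eq:gf} vanishes at $z=1/g$, where $z$ times its derivative equals $1/C_\kb$. So $U_\kb(z)-C_\kb gz/(1-gz)$ has no pole there. It is therefore a polynomial of degree at most $L-1$ divided by $1-\sum_jw_jz^j$. Hence $\varepsilon(N)=u_\kb(N)-m_\kb(N)$ satisfies
\begin{equation}\label{eq:rec}
\varepsilon(N)=\sum_{j=1}^{L-1}w_j\,\varepsilon(N-j)\qquad(N\ge L).
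\end{equation}
Moreover, $1/C_\kb\ge A(g)=q\rho g^{L-1}-L\ge g^{L-1}$. Thus $0<m_\kb(N)\le g^{N-L+1}\le1$ for $N<L$.

In case (i), the $w_j$ are positive, and their sum is at most $1$ by \eqref{eq:geo}. The initial errors lie in $[-1,0]$, so all errors do. Also, $(1-gz)U_\bb=z^L/(1-\sum_jw_jz^j)$ has nonnegative coefficients.

In case (ii), $|\varepsilon(N)|\le1\le\theta^{N-d}$ for $d\le N<L$. For $N<d$ we have $u_\kb(N)=0$, so $|\varepsilon(N)|\le g^{N-d}\le\theta^{N-d}$. Induction with \eqref{eq:rec} completes the proof.
\end{IEEEproof}

\begin{defn}
Let $(L_0,\theta)=(5,3/2)$ for $q=2$, and $(L_0,\theta)=(3,2)$ for $q=3,4$. A UW is \emph{regular} if it is bordered, has length $L\ge L_0$, and is not a constant binary word. Its least period is denoted by $d$.
\end{defn}

\begin{lemma}\label{lem:reg}
For a regular UW and all integers $N\ge1$,
\[
|u_\kb(N)-m_\kb(N)|\le\theta^{N-d}.
\]
Furthermore, $1-1/\rho\ge\frac34q^{-d}$ and $P(1/\alpha_L)<1/2$. If $q=2$, then $\rho-1\le P(1/\alpha_L)\le0.35$.
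\end{lemma}

\begin{IEEEproof}
Since $\rho\ge1+q^{-d}$ and $q^d\ge3$, we have $1-1/\rho\ge1/(q^d+1)\ge\frac34q^{-d}$.

By \eqref{eq:w}, $|w_j|\le1$ if $j$ is a period, and $|w_j|\le g_\kb^{j-L}$ otherwise. For $q\ge3$, the remaining claims follow from Lemma~\ref{lem:err}(ii) and \eqref{eq:geo}.

Let $q=2$, so that $d\ge2$. Each non-period contributes at most $(2/3)^L$ to $\sum_j|w_j|\theta^{-j}$. If $d\ge3$, this sum is at most
\[
2(2/3)^L+\sum_{j=3}^{L-1}(2/3)^j<8/9.
\]
If $d=2$, the UW alternates and its periods are the even numbers below $L$. The sum is then at most $\frac45+(\frac L2-\frac65)(2/3)^L<1$. So Lemma~\ref{lem:err}(ii) applies.

Finally, $x=1/\alpha_L$ is below $0.519$ for $L=5$ and below $0.509$ for $L\ge6$ (Table~\ref{tab:const}). If $d\ge3$, then $P(x)\le x^3/(1-x)<0.35$. If $d=2$, then $P(x)=x^2+x^4<0.35$ for $L=5$, and $P(x)\le x^2/(1-x^2)<0.35$ for $L\ge6$.
\end{IEEEproof}

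\subsection{Comparison of Dominant Terms}

Define
\[
N_1=2L+\frac D2,\qquad N_2=2M-2,\qquad \beta_L=\ln\frac{M_{L+1}-L-1}{M_L-L},\qquad E(N)=\frac{\theta^{N-d}+1}{m_\bb(N)}.
\]
The next lemma collects elementary inequalities for these quantities. It is proved in Appendix~\ref{app:const}.

\begin{lemma}\label{lem:const}
Let $L\ge L_0$ and $1\le d<L$.
\begin{enumerate}
\item[(a)] $M\ge0.86\,q^L$, $M\ge L^2$, $D>21$ and $N_2\ge2q^L-3L$.
\item[(b)] $m_\bb(N_2)<m_+(N_2)$. If $q=2$, then $\beta_L<0.89$ and $\ln(m_+(N)/m_\bb(N))\ge N/(2M)-\beta_L$ for $N\ge0$.
\item[(c)] $E$ is decreasing, $E(N_1)<\frac34q^{-d}$, and $E(N_2)<\frac34q^{-d}/(2D)$.
\item[(d)] If $q=2$, then $m_+(N)<2m_\bb(N)$ for $0\le N\le M+1.35\cdot2^L+L$.
\end{enumerate}
\end{lemma}

In the integrals below, $\lambda$ runs from $\ln\alpha_L$ to $\ln g_\kb$, and $A$ stands for $A(e^\lambda)$. The length of this interval is denoted by $\Delta$.

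\begin{lemma}\label{lem:int}
Let $\kb$ be regular. Then $A$ is convex in $\lambda$ and $\int A\,d\lambda=\ln\rho$. For every real $N$,
\begin{equation}\label{eq:int}
\int(2A+2L-1-N)\,d\lambda\ \le\ \ln\frac{m_\bb(N)}{m_\kb(N)}\ \le\ \int(2A+3L-1-N)\,d\lambda .
\end{equation}
In particular,
\begin{equation}\label{eq:power}
m_\kb(N)\le\rho^{-(2M-1-N)/D}\,m_\bb(N)\qquad(N\ge2L-1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Differentiation gives
\[
\frac{d}{d\lambda}\ln f(e^\lambda)=-A,\qquad \frac{dA}{d\lambda}=(A+L)(A+L-1).
\]
Since $f(\alpha_L)=1$ and $f(g_\kb)=1/\rho$, the first two assertions follow. Writing $\ln\rho$ and $\ln(A(g_\kb)/D)$ as integrals, we obtain
\[
\ln\frac{m_\bb(N)}{m_\kb(N)}=\int\Bigl(2A+2L-1+\frac{L(L-1)}A-N\Bigr)d\lambda+\ln\Bigl(1+\frac{P'(1/g_\kb)}{g_\kb\,\rho A(g_\kb)}\Bigr).
\]
Here $0\le L(L-1)/A\le1$, because $A\ge D\ge L^2-L$. The last logarithm is nonnegative and at most
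\[
\frac{(L-1)(\rho-1)}{\rho A(g_\kb)}\le\frac{(L-1)\ln\rho}{A(g_\kb)}\le(L-1)\Delta .
\]
This proves \eqref{eq:int}. For $N\ge2L-1$ we have $N-2L+1\le A\,(N-2L+1)/D$. The left integrand in \eqref{eq:int} is then at least $A\,(2M-1-N)/D$, which gives \eqref{eq:power}.
\end{IEEEproof}

\section{Extremal UWs at Finite Length}\label{sec:main}

\subsection{Main Results}

\begin{thm}\label{thm:main}
Let $q\in\{2,3,4\}$, let $\kb$ be any UW of length $L$, and let $n\ge1$. Then
\begin{equation}\label{eq:upper}
c_{\kb,n}\le\max\{c_{\bb_L,n},\,c_{\bb_{L+1},n-1}\}.
\end{equation}
The inequality is strict if $\kb$ is bordered and $n\ge L-1$. If $q=2$, then also
\begin{equation}\label{eq:lower}
c_{\kb,n}\ge\min\{c_{\ab_L,n},\,c_{\bb_L,n}\}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:range}
For $q\in\{2,3,4\}$, every UW of length $L$ satisfies $c_{\kb,n}\le c_{\bb_L,n}$ for all $n\le2q^L-4L$. For $q=2$ and $L\ge5$, the UW $\kb=01\ldots10$ satisfies $c_{\kb,n}>c_{\bb_L,n}$ for all $n\ge2^{L+1}+2$.
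\end{thm}

Before proving the theorems, we deduce Gilbert's conjecture, together with a description of the optimal UWs.

\begin{cor}\label{cor:gilbert}
Let $q\in\{2,3,4\}$ and $N\ge2$. Among all UWs of all lengths $L<N$, every maximizer of $c_{\kb,N-L}$ is unbordered, and the maximum is attained by some $\bb_L$.
\end{cor}

\begin{IEEEproof}
Let $\kb$ be bordered and $n=N-L$. If $n\ge L-1$, Theorem~\ref{thm:main} shows that $\bb_L$ or $\bb_{L+1}$ is strictly better. When $n=1$ the better of the two is $\bb_L$, so its length is admissible. If $n\le L-2$, then
\[
c_{\kb,n}\le q^n<q^{n+1}-1\le c_{\bb_{L-1},n+1}.
\]
Finally, all unbordered UWs of one length have the same counts.
\end{IEEEproof}

\subsection{The Upper Bound for Regular UWs}

\begin{prop}\label{prop:upper}
Let $\kb$ be regular. Then $u_\kb(N)\le u_\bb(N)$ for $L\le N\le N_2$, with strict inequality if $N\ge2L-1$. For $N\ge N_2$ we have $u_\kb(N)<u_+(N)$.
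\end{prop}

\begin{IEEEproof}
We distinguish three ranges.

\emph{1) $L\le N\le N_1$.} By \eqref{eq:gf}, $U_\kb-U_\bb=P\,(1-U_\kb)(1-U_\bb)$. For $N\ge L$ this reads
\begin{equation}\label{eq:y}
u_\bb(N)-u_\kb(N)=\sum_{j=1}^{L-1}r(j)\,y(N-j),\qquad
y(n)=u_\kb(n)+u_\bb(n)-\sum_{i=1}^{n-L}u_\kb(i)u_\bb(n-i).
\end{equation}
We argue by induction on $N$. Suppose that $u_\kb(i)\le u_\bb(i)$ for $L\le i<N$, and let $1\le n<N$. By Lemma~\ref{lem:err}(i),
\[
y(n)\ge u_\bb(n)\Bigl(1-\sum_{i=1}^{n-L}u_\kb(i)\alpha_L^{-i}\Bigr).
\]
The terms with $i<L$ contribute at most $P(1/\alpha_L)<1/2$ to the sum. Each other term is at most $m_\bb(i)\alpha_L^{-i}=1/D$, and there are at most $N_1-2L=D/2$ of them. Hence $y(n)\ge0$, and $y(n)>0$ if $n\ge L$. Now \eqref{eq:y} gives $u_\kb(N)\le u_\bb(N)$, strictly if $N\ge2L-1$.

\emph{2) $N_1\le N\le N_2$.} The function
\[
Q(N)=\frac{m_\kb(N)+\theta^{N-d}+1}{m_\bb(N)}
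\]
is a positive combination of exponentials, so it is convex in the real variable $N$. The quantity $(2M-1-N)/D$ exceeds $1$ at $N_1$ and equals $1/D$ at $N_2$. By \eqref{eq:power}, Bernoulli's inequality, and Lemmas~\ref{lem:reg} and~\ref{lem:const}(c),
\[
Q(N_1)\le\frac1\rho+E(N_1)<1,\qquad Q(N_2)\le1-\frac{1-1/\rho}{D}+E(N_2)<1 .
\]
So $Q<1$ on the whole interval. At its integer points,
\[
u_\kb(N)\le m_\kb(N)+\theta^{N-d}<m_\bb(N)-1\le u_\bb(N).
\]

\emph{3) $N\ge N_2$.} Since $\theta\le g_\kb\le\alpha_{L+1}$, the ratio $(m_\kb(N)+\theta^{N-d}+1)/m_+(N)$ is nonincreasing. At $N_2$ it is less than $Q(N_2)<1$ by Lemma~\ref{lem:const}(b). Hence $u_\kb(N)<m_+(N)-1\le u_+(N)$.
\end{IEEEproof}

\subsection{The Lower Bound for Regular Binary UWs}

\begin{prop}\label{prop:lower}
Let $q=2$, let $\kb$ be regular, and put $N_3=M+2\rho g_\kb^{L-1}+L$. Then $N_3>N_2$. We have $u_\kb(N)\ge u_\ab(N)$ for $L<N\le N_3$, and $u_\kb(N)>u_\bb(N)$ for $N\ge N_3$.
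\end{prop}

\begin{IEEEproof}
By Lemmas~\ref{lem:reg} and~\ref{lem:const}(a),
\begin{equation}\label{eq:Mk}
M\le A(g_\kb)+L=2\rho g_\kb^{L-1}\le1.35\cdot2^L\le2D.
\end{equation}
In particular $N_3>N_2$. A non-null codeword for $\ab_L$ begins and ends with $1$. So $c_{\ab,1}=1$, and $c_{\ab,n}\le2^{n-2}$ for $n\ge2$. We distinguish four ranges.

\emph{1) $L<N<2L-1$.} The proof of \cite[Prop.~8]{LLC} shows that every binary UW of length $L>2$ has $c_{\kb,1}\ge1$ and $c_{\kb,n}\ge2^{n-2}$ for $2\le n\le L+1$. This covers the range.

\emph{2) $2L-1\le N<3L$.} In \eqref{eq:y} we have $L\le N-j\le N_2$. Proposition~\ref{prop:upper} and Lemma~\ref{lem:err}(i) give $y(N-j)\le2u_\bb(N-j)\le2\alpha_L^{-j}u_\bb(N)$. With \eqref{eq:union},
\[
u_\kb(N)\ge\bigl(1-2P(1/\alpha_L)\bigr)u_\bb(N)\ge0.3\cdot\tfrac{27}{32}\cdot2^{N-L}>2^{N-L-2}.
\]

\emph{3) $N\ge N_3$.} Convexity of $A$ gives $\int2A\,d\lambda\le(D+A(g_\kb))\Delta$. So the right side of \eqref{eq:int} is at most $(N_3-1-N)\Delta\le-\Delta$. By \eqref{eq:Mk} and Lemmas~\ref{lem:reg} and~\ref{lem:const}(c),
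\[
\frac{m_\kb(N)}{m_\bb(N)}-1\ge\Delta\ge\frac{\ln\rho}{A(g_\kb)}\ge\frac{1-1/\rho}{2D}>E(N).
\]
This says that
\begin{equation}\label{eq:far}
m_\kb(N)>m_\bb(N)+\theta^{N-d}+1\qquad\text{for all real }N\ge N_3.
\end{equation}
Hence $u_\kb(N)>u_\bb(N)$.

\emph{4) $3L\le N\le N_3$.} By \eqref{eq:const} and Lemma~\ref{lem:err}(i), $u_\ab(N)\le m_+(N)/2+1$. It is therefore enough to show that the convex function
\[
\frac{m_+(N)/2+1+\theta^{N-d}}{m_\kb(N)}
\]
is below $1$ at both endpoints. At $N_3$ this follows from \eqref{eq:far}, \eqref{eq:Mk} and Lemma~\ref{lem:const}(d).

At $N=3L$, the right side of \eqref{eq:int} is at most $2\ln\rho$. With \eqref{eq:union} we get
\[
m_\kb(3L)\ge\frac{u_\bb(3L)}{1.35^2}\ge\frac{13}{16}\cdot\frac{4^L}{1.35^2}>0.445\cdot4^L.
\]
Since $m_+(3L)\le2^{2L-1}+1$ and $d\ge2$, the numerator is at most
\[
\Bigl(\tfrac14+\tfrac32\,4^{-L}+\tfrac49\bigl(\tfrac{27}{32}\bigr)^L\Bigr)4^L<0.442\cdot4^L.
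\]
This completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:range}}

\begin{IEEEproof}
An unbordered UW has the same counts as $\bb_L$, so there is nothing to prove for it. For regular UWs, Theorem~\ref{thm:main} and the first assertion of Theorem~\ref{thm:range} follow from Propositions~\ref{prop:upper} and~\ref{prop:lower} and the bound $N_2\ge2q^L-3L$.

Consider a constant binary UW with $L\ge2$. Then \eqref{eq:lower} is trivial. The strict form of \eqref{eq:upper} follows from \eqref{eq:const} for $n\ge2$, and from $c_{\ab,1}=1<2=c_{\bb,1}$ for $n=1$. For $L\ge5$, any regular $\kb$ of length $L$ gives $u_\ab\le u_\kb\le u_\bb$ on $L<N\le N_2$, as Theorem~\ref{thm:range} requires. For $L=2$ that theorem concerns only $n=0$. All remaining cases with $L<L_0$ are verified in Appendix~\ref{app:short}.

Finally, the binary UW $01\ldots10$ has $P(z)=z^{L-1}$. So $2\rho g_\kb^{L-1}=2g_\kb^{L-1}+2\le2^L+2$, and $N_3-L\le2^{L+1}+2$. Proposition~\ref{prop:lower} gives the second assertion of Theorem~\ref{thm:range}.
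\end{IEEEproof}

\section{Compression Performance of Binary UDOOCs}\label{sec:comp}

In this section $q=2$. Let a source have probabilities $p_1\ge p_2\ge\cdots$, and let $I$ be the index of its output. Let $\Phi_\kb(N)=\sum_{n=0}^{N-L}c_{\kb,n}$ be the number of codewords of block length at most $N$. The optimal assignment gives the $i$th symbol the block length
\[
\ell_\kb(i)=\min\{N:\Phi_\kb(N)\ge i\}.
\]
The average codeword length, UW included, is $\E\,\ell_\kb(I)$.

By Theorem~\ref{thm:range}, $\bb_L$ minimizes this average among UWs of length $L$ for every source with at most $\Phi_\bb(2^{L+1}-3L)$ symbols. For $L=5$, that number already exceeds $10^{12}$. We now let the length of the UW vary as well.

\subsection{Overflow Probability}

A word avoiding $\bb_{L+1}$ has at most two one-letter extensions, so $u_+(N)\le2u_+(N-1)$ for $N>L+1$. Induction and Lemma~\ref{lem:err}(i) give
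\begin{equation}\label{eq:Phi}
\Phi_+(N)\ge2u_+(N)-1\ge2m_+(N)-3\qquad(L\ge3).
\end{equation}

\begin{thm}\label{thm:overflow}
Every binary UW of length $L$ satisfies
\[
\Phi_\kb(N)\le\max\{\Phi_{\bb_L}(N),\Phi_{\bb_{L+1}}(N)\}\qquad\text{for all }N.
\]
Consequently, for each $N$ there is a length $L^*$ such that, for every source, $\bb_{L^*}$ minimizes $\Pr\{\ell_\kb(I)>N\}$ over all binary UWs.
\end{thm}

\begin{IEEEproof}
We may assume that $\kb$ is bordered. For a constant UW, $\Phi_\ab(N)\le\Phi_\bb(N)$ when $N\le L+1$. For $N\ge L+2$, equation \eqref{eq:const} gives
\begin{equation}\label{eq:Phia}
\Phi_+(N)-\Phi_\ab(N)=\Phi_+(N-1)-1\ge0.
\end{equation}

For a nonconstant UW, let $N_*$ be $14$ if $L=3$, $24$ if $L=4$, and $\lfloor N_2\rfloor$ if $L\ge5$. By Proposition~\ref{prop:upper} and Appendix~\ref{app:short}, $u_\kb\le u_\bb$ on $L<N\le N_*$, and $u_\kb\le u_+$ on $N>N_*$. It therefore suffices to prove $\Phi_\bb(N_*)\le\Phi_+(N_*)$. This follows from \eqref{eq:Phi} and the following facts at $N=N_*$.
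\begin{itemize}
\item For $L\ge5$, Lemma~\ref{lem:const}(b) gives $\ln(m_+/m_\bb)\ge1-3/(2M)-0.89>0.055$. Also $\Phi_\bb\le m_\bb/(1-1/\alpha_L)\le2.08\,m_\bb$ and $m_\bb>100$.
\item For $L=4$, Table~\ref{tab:short} gives $m_+>1.14\,m_\bb$, $\Phi_\bb\le2.2\,m_\bb$ and $m_\bb>100$.
\item For $L=3$, we have $\Phi_\bb=972$ and $u_+=600$.
\end{itemize}
Since $\Pr\{\ell_\kb(I)>N\}=\Pr\{I>\Phi_\kb(N)\}$, any $L^*$ maximizing $\Phi_{\bb_{L^*}}(N)$ has the stated property.
\end{IEEEproof}

\subsection{Average Codeword Length}

For the average length, some restriction on the source is necessary. Give one symbol probability $1-K^{-1/4}$, and spread the rest evenly over $K$ other symbols. As $K\to\infty$, the average length tends to $2$ for the UW $00$ and to infinity for $\bb_1$ and $\bb_2$. It is at least $3$ for every other $\bb_L$. The next theorem shows that this cannot happen for long groups of i.i.d.\ letters.

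\begin{thm}\label{thm:iid}
Fix an i.i.d.\ source with a finite alphabet and entropy $H>0$. Let $L_{\kb,t}$ be the per-letter average codeword length of the binary UDOOC with UW $\kb$ when $t$ letters are grouped. For all sufficiently large $t$, every UW minimizing $L_{\kb,t}$ is unbordered, so some $\bb_L$ is optimal. Every minimizer has length $\log_2t+O(1)$, and
\[
\min_\kb L_{\kb,t}=H+\gamma\,\frac{\log_2t}{t}+O\Bigl(\frac1t\Bigr),
\]
where $\gamma=1$ if the source is uniform on its support, and $\gamma=1/2$ otherwise.
\end{thm}

\begin{IEEEproof}
Let $I$ be the index of the group of $t$ letters, and put $\Lambda=\E\log_2I$. Below, $c$ denotes positive constants that depend at most on the source. For a uniform source, $\Lambda=tH+O(1)$ by Stirling's formula. For any other source, Szpankowski and Verd\'u \cite{SV} proved that the optimal one-to-one code has average length $\E\lfloor\log_2I\rfloor=tH-\frac12\log_2t+O(1)$.

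\emph{Step 1: the minimum.} For $N\ge L\ge4$, Lemma~\ref{lem:err}(i) and $u_\bb(N)\ge1$ give $m_\bb(N)/2\le\Phi_\bb(N)\le2.2\,m_\bb(N)$. Also $2^{L-1}\le D\le2^L$ and $2-\alpha_L=2/M$. Hence, uniformly in $L\ge4$ and $i\ge1$,
\begin{equation}\label{eq:lb}
\ell_{\bb_L}(i)=\frac{L+\log_2i}{\log_2\alpha_L}+O(1)=L+\bigl(1+\Theta(2^{-L})\bigr)\log_2i+O(1).
\end{equation}
For $L\le3$ we have $\Phi_{\bb_L}(N)=O(\alpha_4^N)$. Theorem~\ref{thm:overflow} gives $\ell_\kb\ge\min\{\ell_{\bb_L},\ell_{\bb_{L+1}}\}$, so every UW satisfies
\begin{equation}\label{eq:lk}
\ell_\kb(i)\ge L+(1+c2^{-L})\log_2i-O(1).
\end{equation}
Take expectations, use $\Lambda=\Theta(t)$, and choose $L=\lceil\log_2t\rceil$ in \eqref{eq:lb}. This gives $\min_\kb\E\,\ell_\kb(I)=\Lambda+\log_2t+O(1)$, and shows that every minimizer has $2^L=\Theta(t)$.

\emph{Step 2: a gain at typical lengths.} Let $\kb$ be bordered with $2^L=\Theta(t)$, and let $J$ be the set of integers in $[0.95\,tH,\,1.05\,tH]$. We claim that, for large $t$, some $\vb\in\{\bb_L,\bb_{L+1}\}$ satisfies
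\begin{equation}\label{eq:gain}
\Phi_\vb(N)-\Phi_\kb(N)\ge(c/t)\,m_\vb(N)\qquad(N\in J).
\end{equation}
Note that $M\sim2^L$ by Lemma~\ref{lem:const}(a), so $\beta_L\to\ln2$. Also, $\theta^N/m_\vb(N)$ is exponentially small in $t$ on $J$. For constant $\kb$, the claim follows from \eqref{eq:Phia}. Otherwise $\kb$ is regular, and there are two cases.

If $tH\le1.7\cdot2^L$, then $N\le N_2$ and $(2M-1-N)/D\ge1/5$ on $J$. By Proposition~\ref{prop:upper} and \eqref{eq:power},
\[
\Phi_\bb(N)-\Phi_\kb(N)\ge u_\bb(N)-u_\kb(N)\ge(1-\rho^{-1/5})\,m_\bb(N)-\theta^N-1.
\]
Since $1-\rho^{-1/5}\ge(1-1/\rho)/5\ge2^{-L}/5$, we may take $\vb=\bb_L$.

If $tH>1.7\cdot2^L$, then $N\ge1.6M$ on $J$. At the point $1.6M$, inequality \eqref{eq:power} and Lemma~\ref{lem:const}(b) give $m_\kb\le m_\bb\le e^{\beta_L-0.8}m_+\le0.9\,m_+$. As $m_\kb/m_+$ is nonincreasing, $m_\kb\le0.9\,m_+$ on $J$. Therefore
\[
\Phi_\kb(N)\le2.08\,m_\kb(N)+O(\theta^N)\le1.9\,m_+(N)\qquad(N\in J).
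\]
By \eqref{eq:Phi}, we may take $\vb=\bb_{L+1}$.

\emph{Step 3: summation.} We have
\[
\E\,\ell_\kb(I)-\E\,\ell_\vb(I)=\sum_{N\ge0}\delta_N,\qquad \delta_N=\Pr\{I>\Phi_\kb(N)\}-\Pr\{I>\Phi_\vb(N)\}.
\]
The $p_i$ are nonincreasing and $u_\vb(N+1)\le2m_\vb(N)$. So \eqref{eq:gain} gives $\delta_N\ge(c/t)\Pr\{\ell_\vb(I)=N+1\}$ for $N\in J$.

The event $|\log_2I-tH|>0.04\,tH$ has exponentially small probability. This follows from Hoeffding's inequality for $-\log_2p_I$, together with $I\le1/p_I$ and
\[
\Pr\{I\le2^{0.96tH}\}\le\Pr\{p_I>2^{-0.98tH}\}+2^{-0.02tH}.
\]
Since $\log_2I=O(t)$, equation \eqref{eq:lb} gives $\ell_\vb(I)=\log_2I+O(\log t)$. Hence $\sum_{N\in J}\delta_N\ge c/t$.

Below $J$ we have $\delta_N\ge-\Pr\{\ell_\kb(I)\le N\}$, and above $J$ we have $\delta_N\ge-\Pr\{\ell_\vb(I)>N\}$. These probabilities are exponentially small by \eqref{eq:lk} and \eqref{eq:lb}, and only $O(t)$ of them are nonzero. So $\sum_N\delta_N>0$ for large $t$, and $\kb$ is not a minimizer.
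\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We have replaced the extremal theorem for growth rates of binary UDOOCs by upper and lower bounds valid at every codeword length. The upper bound holds for code alphabets of size at most four and settles Gilbert's conjecture there at every block length. For binary compression, UWs of the form $0\ldots01$ suffice to minimize the overflow probability of any source. They also suffice to minimize the average length for sufficiently long groups from a nonconstant finite-alphabet i.i.d.\ source. In these settings only the length of the UW has to be chosen, and the simple encoders of \cite{LLC,MWV} for this UW lose nothing.

\appendices

\section{Proof of Lemma \ref{lem:const}}\label{app:const}

Table~\ref{tab:const} lists the base values, rounded to the digits shown.

\begin{table}[!h]
\centering
\caption{Constants at the two smallest regular lengths}\label{tab:const}
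\begin{tabular}{cc|ccccc}
\hline
$q$&$L_0$&$\alpha_{L_0}$&$\alpha_{L_0+1}$&$M_{L_0}$&$M_{L_0+1}$&$\beta_{L_0}$\\\hline
2&5&1.927562&1.965948&27.610&58.734&0.8469\\
3&3&2.879385&2.961500&24.873&77.921&1.2178\\
4&3&3.935432&3.984188&61.951&252.976&1.4407\\\hline
\end{tabular}
\end{table}

\emph{(a)} We have $M_{L+1}/M_L=\alpha_{L+1}^L/\alpha_L^{L-1}\ge\alpha_{L+1}\ge L/(L-1)$. Bernoulli's inequality then gives
\[
M_{L+1}q^{-L-1}=(1-1/M_{L+1})^L\ge(1-1/M_L)^{L-1}=M_Lq^{-L}.
\]
So $M_{L+1}\ge qM_L$, and the first three claims follow from the table by induction. Also $M=q^L(1-1/M)^{L-1}\ge q^L-(L-1)/0.86$, which gives the fourth.

\emph{(b)} By definition,
\begin{equation}\label{eq:mm}
\ln\frac{m_+(N)}{m_\bb(N)}=N\ln\frac{1-1/M_{L+1}}{1-1/M_L}-\beta_L .
\end{equation}
The coefficient of $N$ is at least $1/M_L-1/M_{L+1}\ge(1-1/q)/M$. At $N=N_2$, the first term therefore exceeds $0.96$, $1.27$ and $1.47$ for $q=2$, $3$ and $4$, respectively.

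On the other hand, $\beta_L\le\ln(q^{L+1}/(M_L-L))$, and this bound decreases with $L$ by the proof of (a). At $L_0+1$ it is below $0.887$, $1.191$ and $1.415$, respectively. Together with the last column of the table, this proves (b).

\emph{(c)} Put $\omega=\alpha_L/\theta>1.28$. Clearly $E$ is decreasing. We first show that
\begin{equation}\label{eq:star}
\omega^{N_1}>2q^L(q/\theta)^{L-1}.
\end{equation}
At $L=L_0$ and for $q=2,3,4$, the left side exceeds $209$, $470$ and $10^{10}$, while the right side is at most $203$, $122$ and $512$. When $L$ increases by one, $\omega$ increases and $N_1=(M+3L)/2$ grows by more than $12$. The left side is then multiplied by more than $1.28^{12}>19$, and the right side by $q^2/\theta\le8$. This proves \eqref{eq:star}.

For $N\ge N_1$ we have $\theta^{N-d}\ge2$, and hence
\[
E(N)\le\tfrac32\,q^L\theta^{-d}\omega^{-N}<\tfrac34\,q^{-d}\,\omega^{N_1-N}.
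\]
Finally, $N_2-N_1=\frac32D-2\ge D$, and $1.28^D>2D$ for $D>21$.

\emph{(d)} For $L=5$, the right side of \eqref{eq:mm} is at most $75.82\cdot0.01972-0.846<\ln2$. For $L\ge6$, put $v=M_{L+1}/M_L\ge2$. Then $\beta_L\ge\ln v$, and the coefficient of $N$ in \eqref{eq:mm} is at most $(1-1/v)/(M-1)$. Moreover,
\[
\frac N{M-1}\le\frac{1+1.35\cdot2^L/M+L/M}{1-1/M}\le2.62,
\]
because the middle expression decreases with $L$ and is below $2.62$ at $L=6$. So \eqref{eq:mm} is at most $2.62(1-1/v)-\ln v\le1.62-\ln2.62<\ln2$. \hfill\IEEEQED

\section{Verification for Short UWs}\label{app:short}

For $q=2$ and $L<5$, a nonconstant bordered UW has the same length and periods as one of $010$, $0110$ and $0101$. For $q=3,4$ and $L<3$, the only bordered pattern is that of $00$. The counts below follow from \eqref{eq:gf}, and the constants from the definitions of $C_\kb$ and $g_\kb$. The ratio of two dominant terms is monotone in $N$, so each comparison needs to be evaluated at only one endpoint.

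\begin{table}[!h]
\centering
\caption{Dominant terms (rounded) and values of $u_\kb(N)$ for short binary UWs}\label{tab:short}
\begin{tabular}{c|cc|rrrrrrrrrrrr}
\hline
$\kb$&$C_\kb$&$g_\kb$&$N=4$&5&6&7&8&9&10&11&12&13&14&15\\\hline
001&0.44721&1.61803&2&4&7&12&20&33&54&88&143&232&376&609\\
010&0.13362&1.75488&1&2&4&7&12&21&37&65&114&200&351&616\\
000&0.05404&1.83929&1&1&2&4&7&13&24&44&81&149&274&504\\\hline
0001&0.11842&1.83929&1&2&4&8&15&28&52&96&177&326&600&1104\\
0110&0.07596&1.86676&&2&3&6&11&21&39&73&136&254&474&885\\
0101&0.05751&1.88320&&2&3&4&9&18&32&60&115&216&405&764\\
0000&0.02128&1.92756&&1&1&2&4&8&15&29&56&108&208&401\\\hline
00001&0.04423&1.92756&&1&2&4&8&16&31&60&116&224&432&833\\\hline
\end{tabular}
\end{table}

\emph{The binary case.} Table~\ref{tab:short} verifies all claims for $N\le15$. For larger $N$ we use Lemma~\ref{lem:err}. To three decimals, the coefficients \eqref{eq:w} are
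\[
010:\ (0.245,-0.570),\qquad 0110:\ (0.133,0.249,-0.536),\qquad 0101:\ (0.117,-0.780,0.531).
\]
So part (ii) applies with $\theta=1$, $1$ and $1.2$, respectively. The errors for $0001$, $00001$, $000$ and $0000$ are at most $1$, by part (i) and \eqref{eq:const}. For $001$, the count is the $N$th Fibonacci number minus one, and the error is below $2$.

Thus for $N\ge16$ every count is within $1\%$ of its dominant term. A ratio of at most $0.94$ between two dominant terms then implies a strict inequality between the counts.

For $010$, at $N=16$ we have $m_\kb/m_+<0.54$ and $m_\bb/m_\kb<0.92$. Hence $u_\bb<u_\kb<u_+$ for all $N\ge16$.

For both $0110$ and $0101$,
\[
m_\kb(24)<0.92\min\{m_\bb(24),m_+(24)\},\qquad \max\{m_\ab(36),m_\bb(36)\}<0.92\,m_\kb(36).
\]
Hence $u_\kb<u_\bb$ for $16\le N\le24$, and $u_\kb<u_+$ for $N\ge24$. Likewise, $u_\kb>u_\ab$ for $16\le N\le36$, and $u_\kb>u_\bb$ for $N\ge36$.

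This proves Theorem~\ref{thm:main} for these UWs. It also covers the ranges $N\le7$ for $L=3$ and $N\le20$ for $L=4$ in Theorem~\ref{thm:range}, the constant UWs included.

\emph{The cases $q=3,4$.} Here $\kb=00$ and $|w_1|<1$, so all errors are at most $1$ by Lemma~\ref{lem:err}. The pairs $(C,g)$ are
\[
\begin{array}{c|ccc}
&00&01&001\\\hline
q=3&(0.07735,\ 2.73205)&(0.17082,\ 2.61803)&(0.04572,\ 2.87939)\\
q=4&(0.04554,\ 3.79129)&(0.07735,\ 3.73205)&(0.01696,\ 3.93543)
\end{array}
\]
and the counts for $N=3,\ldots,7$ are
\[
\begin{array}{c|cc}
&00&01\\\hline
q=3&2,\,4,\,12,\,32,\,88&3,\,8,\,21,\,55,\,144\\
q=4&3,\,9,\,36,\,135,\,513&4,\,15,\,56,\,209,\,780.
\end{array}
\]
For $N\ge8$, every count is again within $1\%$ of its dominant term. We have $m_\kb<0.94\min\{m_\bb,m_+\}$ at $N=14$ for $q=3$, and at $N=29$ for $q=4$. So $u_\kb<u_\bb$ from $N=3$ up to that point, and $u_\kb<u_+$ from that point on. This proves Theorem~\ref{thm:main}. It also covers the ranges $N\le12$ and $N\le26$ required by Theorem~\ref{thm:range}. \hfill\IEEEQED

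\end{document}
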